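# What Decay Rate Does a Recurrent Graph Neural Network Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The RNNGCN and TRNNGCN networks of Yao and Joe-Wong cluster a dynamic graph by discounting old edges at trainable rates. These rates are meant to be read as measures of cluster turnover. We determine what they are at a global minimum of the training objective, for a dynamic stochastic block model with two balanced clusters, degree $d$ and change probability $\varepsilon$. Spectral theory suggests the rate $\sqrt{d\varepsilon}$. With fixed normalized weight decay, the network instead learns $d^{1/3}\varepsilon^{2/3}$ times an explicit constant. With weak weight decay it learns a rate of order $d^{5/7}\varepsilon^{2/7}$, and we find the whole transition between the two laws. For a decay matrix the intended reading can fail even in sign: the cluster with the larger change probability learns the smaller rate.

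***Keywords:*** Dynamic Graphs, Interpretability, Weight Decay, GCN

## Introduction

When nodes migrate between clusters, an old edge may describe a membership that no longer holds. A common remedy is to shrink all edge weights by a factor $1-\lambda$ at every time step. Fast decay leaves few edges and much noise, while slow decay misplaces the nodes that have recently moved.

Yao and Joe-Wong (2021) make $\lambda$ a weight of a recurrent layer and train it together with a graph convolutional network (GCN). Their RNNGCN has one rate, and their TRNNGCN has one for each pair of clusters. They argue that these weights are interpretable. A bound for spectral clustering is minimized by a rate of order $\sqrt{d\varepsilon_k}$ in a cluster with change probability $\varepsilon_k$, and they report qualitative agreement with the trained rates.

The network, however, minimizes a cross-entropy loss and not a spectral bound. Its input features are the identity matrix, so it has free parameters for every node and can memorize training labels. We therefore ask: *which decay rates minimize the training objective, and what do they measure?* Our contributions are as follows.

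- **The order of the learned rate** across the range of weight decay, at any width of at least two.
- **The test error of the trained network.** With weak weight decay it is $O((\varepsilon/d)^{5/7})$, without knowledge of $\varepsilon$.
- **An exact limit** for fixed weight decay, which turns the learned rate into a consistent estimate of $\varepsilon$.
- **A reversal for the decay matrix.** Its diagonal entries follow arrivals into a cluster rather than departures from it.

## Related Work

**Choosing a decay rate.** Pensky and Zhang (2019) and Keriven and Vaiter (2020) analyze spectral clustering of smoothed adjacency matrices. Optimizing an upper bound gives the rate $\sqrt{d\varepsilon}$ and error $O(\sqrt{\varepsilon/d})$. Keriven and Vaiter also observe numerically that the most accurate rate differs from this one. Xu, Kliger and Hero (2014) estimate a forgetting factor by shrinkage. We know of no earlier theorem on a decay rate trained jointly with a GCN.

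**Trained networks.** Baranwal, Fountoulakis and Jagannath (2021) and Duranthon and Zdeborová (2024) study trained one-layer GCNs on static block models. Fokam et al. (2026) study the memory learned by linear recurrent networks. Tong et al. (2026) relate gating to memorization in state space models.

**Techniques.** The reduction of weight decay to an $\ell_1$ penalty on neurons is standard (Neyshabur, Tomioka and Srebro 2015). So is certifying optimality through the best single neuron (Bach 2017; Morwani et al. 2024). What is new here is the expansion of the single-neuron problem, the matching certificates and the memorizing network.

## Model

### Dynamic Stochastic Block Model

There are $n$ nodes and two clusters, $+$ and $-$. At each step, a node in cluster $k$ moves with probability $\varepsilon_k>0$, independently of the other nodes. Given the memberships, the snapshots $A_1,\dots,A_T$ have independent edges, with probability $\alpha$ within clusters and $\tau\alpha$ between them. Put
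$$
\varepsilon=\frac{\varepsilon_++\varepsilon_-}{2},\qquad d=\frac{n\alpha(1+\tau)}2,\qquad D=\frac d\varepsilon,
$$
$$
\theta=\frac{1-\tau}{1+\tau},\qquad F=\frac{\theta}{\sqrt{1+\theta^2}},\qquad \kappa=\frac{1-\theta^2}{1+\theta^2}.
$$
Thus a node forms about $D$ edges between two moves.

We fix $\tau\in(0,1)$ and $\varepsilon_+/\varepsilon_-$. For some constants $c,C>0$ we assume
$$d\asymp\log n,\qquad n^c\le D\le Cn,\qquad c/\varepsilon\le T\le n^C .$$
This includes the scaling $\alpha,\varepsilon\asymp(\log n)/n$ of Yao and Joe-Wong.

Let $y\in\{\pm1\}^n$ be the memberships at time $T$. We assume that each $y_i$ is uniform. If $\varepsilon_+=\varepsilon_-$, this is the stationary model. Otherwise a suitable initial distribution achieves it whenever $\varepsilon T$ is a small constant. The labels $y_i$ are known on a deterministic set $S$, where $|S|/n$ tends to a limit in $(0,1)$.

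### Trained Networks

The recursion $\hat A_t=(1-\lambda)\hat A_{t-1}+\lambda A_t$, with $\hat A_1=A_1$, gives the snapshot of age $s<T-1$ the weight $w_s(\lambda)=\lambda(1-\lambda)^s$. The oldest snapshot gets $w_{T-1}(\lambda)=(1-\lambda)^{T-1}$. Given a symmetric $2\times2$ matrix $\Lambda$ and a label estimate $\hat y$, called the *gate*, set
$$\hat A_{ij}=\sum_s w_s(\Lambda_{\hat y_i\hat y_j})\,(A_{T-s})_{ij}.$$
The network outputs $\operatorname{softmax}(\hat A\,\sigma(\hat AW_1)W_2)$. Here $\sigma$ is the ReLU and the hidden width is at least two. In RNNGCN all entries of $\Lambda$ equal $\lambda$, so the gate plays no role.

**Definition 1 (Trained Network).** A trained network is a global minimizer over $W_1,W_2,\Lambda$ of the average cross-entropy on $S$ plus $\frac\gamma2(\|W_1\|_F^2+\|W_2\|_F^2)$. The gate is held fixed, and the rates range over $[\varepsilon\log^2n,1]$.

We normalize the weight decay and write
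$$\nu=\frac{\gamma\sqrt n}{\sqrt2\,\theta Fd^2},\qquad \beta=\log\frac{1-\nu}{\nu},\qquad \ell(t)=\log(1+e^{-t}).$$
On a noiseless static graph, $\nu$ is the probability that the trained network assigns to the wrong cluster. We assume $0<\nu\le1/10$, and $\nu$ may depend on $n$. Every proposition below holds with probability $1-o(1)$, simultaneously for all trained networks.

## The Learned Decay Rate

**Proposition 1 (Learned Decay Rate).** If $\nu\ge\exp(-D^{1/8})$, the rate of a trained RNNGCN satisfies
$$\hat\lambda\asymp d\,\min\{(D\nu)^{-2/3},\,D^{-2/7}\}.$$
For all smaller $\nu>0$, the same holds up to a factor $\log n$.

Fixed $\nu$ gives $d^{1/3}\varepsilon^{2/3}$, and $\nu\le D^{-4/7}$ gives $d^{5/7}\varepsilon^{2/7}$. The spectral rate $\sqrt{d\varepsilon}$ appears only when $\nu\asymp D^{-1/4}$, a choice that already depends on $\varepsilon$.

All proofs are in the appendix. For intuition, let $x=\lambda/d$ be the noise variance at a node, and let $\eta=\varepsilon/\lambda$ be the order of the fraction of recent movers. There are three relative costs.

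1. The best neuron places one whole cluster at the kink of the ReLU. Noise therefore costs its standard deviation $\sqrt x$.
2. Misclassifying the recent movers costs $\eta/\nu$.
3. Memorizing them costs $\eta/x^2$. The correction must pass twice through the noise matrix, whose norm is of order $\sqrt x$.

The network pays the first cost and the smaller of the other two. Balancing them gives Proposition 1.

**Proposition 2 (Test Error).** If $\nu\ge\exp(-D^{1/8})$, a trained RNNGCN misclassifies a fraction
$$O\big(\max\{\nu^{2/3}D^{-1/3},\,D^{-5/7}\}\big)$$
of the nodes outside $S$. If $\nu D^{4/7}\to\infty$, this order is exact.

Weaker weight decay makes memorization worthwhile, yet it lowers the test error by pushing the decay rate up. The bound $D^{-5/7}$ is smaller than the spectral guarantee $D^{-1/2}$, although it uses labels. We do not claim that it is optimal among all methods.

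## The Learned Decay Matrix

For fixed $\nu$ we can identify the constants. Let $\Phi$ be the standard normal distribution function, and define
$$c_\kappa=\Phi'(\Phi^{-1}(\kappa)),\qquad c_\theta=\frac{c_\kappa\sqrt{1-\theta^2}}{8\theta},$$
$$Q(a,b)=\frac{(1+\theta)(a+\kappa b)+(1-\theta)(b+\kappa a)}2-\frac{(a+\kappa b)^2+(b+\kappa a)^2}{2(1+\kappa)},$$
$$\Gamma(a,b)=\frac{\ell(\beta(1-a-b))-\ell(\beta)}{\nu\beta}+2(a+b)-(a+b)^2+Q(a,b).$$
For $(l_+,l_-,l_0)\in(0,\infty)^3$, let
$$\mathcal E(l_+,l_-,l_0)=\sum_{k=\pm}\Big[c_\theta\sqrt{(1-\theta)l_k+(1+\theta)l_0}+\frac{\varepsilon_{-k}}{2\varepsilon}\int_0^\infty\Gamma(e^{-l_ks},e^{-l_0s})\,ds\Big].$$

**Proposition 3 (Exact Limit and Reversal).** Fix $\nu\in(0,1/10]$.

(i) For RNNGCN, with $G=\int_0^1\Gamma(a,a)\,da/a$,
$$\hat\lambda=(1+o(1))\Big(\frac{G}{\sqrt2\,c_\theta}\Big)^{2/3}d^{1/3}\varepsilon^{2/3}.$$

(ii) For TRNNGCN, suppose that the gate, which may depend on the data, is wrong on a fraction $o(D^{-1/3})$ of the nodes. Then the distance from $(\hat\Lambda_{++},\hat\Lambda_{--},\hat\Lambda_{+-})/(d^{1/3}\varepsilon^{2/3})$ to the set of minimizers of $\mathcal E$ tends to zero.

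(iii) In the setting of (ii), if $\varepsilon_->\varepsilon_+$, then $\hat\Lambda_{++}\ge(1+c)\hat\Lambda_{--}$ for a constant $c>0$.

By (i), $\sqrt2c_\theta\hat\lambda^{3/2}/(G\sqrt d)$ estimates $\varepsilon$ with vanishing relative error. The gate in (ii) needs no oracle. By Proposition 2, one can use the labels on $S$ and, elsewhere, the predictions of an RNNGCN trained with $\nu=1/n$.

The order in (iii) is opposite to that of $\sqrt{d\varepsilon_k}$. The entry $\Lambda_{kk}$ acts on the current members of cluster $k$, and the members with misleading histories are those that recently arrived. Their number is governed by $\varepsilon_{-k}$. In equilibrium, arrivals and departures balance, so a simulation run to equilibrium cannot separate the two readings.

## Conclusion

A learned decay rate does carry information about turnover. Reading it correctly requires knowing the weight decay and, for a decay matrix, distinguishing arrivals from departures.

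Our results are asymptotic, and we report no experiments. They concern global minimizers of the architecture without biases, degree normalization or dropout, and not the path of a particular optimizer. Unbalanced clusters and more than two clusters remain open. So does a gate that is updated during training, whose errors may be too frequent for Proposition 3(ii).

## A. Preliminaries

### Notation

We write $\langle a\rangle_U$ for the average of a vector over $U$, and omit $U$ when it is all nodes. Products of vectors are entrywise. We use $\langle a,b\rangle=\langle ab\rangle$, $\|a\|_1=\langle|a|\rangle$ and $\|a\|=\|a\|_2=\langle a^2\rangle^{1/2}$. The symbols $O_q(\cdot)$ and $o_q(\cdot)$ denote vectors of that size in $\|\cdot\|_q$. Constants $c,C$ may change from line to line, and they depend on $\nu$ only in Appendix E. The gate is $y$ until stated otherwise.

Put
$$x=\max_{k,l}\Lambda_{kl}/d,\qquad \eta=\varepsilon/\min_{k,l}\Lambda_{kl},\qquad r=\sqrt x+\eta,\qquad \iota=n^{-0.45}.$$
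Uniformly in $\Lambda$ we have $r\to0$ and $r^3\ge x\eta\ge1/D$. Hence $\iota+\varepsilon=o(r)$.

Let $V_k=\{i:y_i=k\}$ and $\rho=(n/|S|)\,y1_S$. Define the *ideal neurons* $u_k=(\theta+ky)/\sqrt{1+\theta^2}$.

### The training problem

Let $M=\hat A/d$ and $\phi(u)=M\sigma(Mu)/(\theta F)$. Consider a neuron whose input weights have Euclidean norm $w$ and whose two output weights differ by $a$. It adds $c\,\phi(u)$ to the logit difference, where $\|u\|=1$ and $c=\theta Fd^2aw/\sqrt n$. Its smallest possible penalty is $\gamma|a|w/\sqrt2=\nu|c|$. So the optimal objective at a given $\Lambda$ is
$$J(\Lambda)=\min\Big\{\langle\ell(yf)\rangle_S+\nu\sum_j|c_j|\;:\;f=\sum_jc_j\phi(u^{(j)}),\ \|u^{(j)}\|=1\Big\}.$$
Let $\mathsf H$ be the binary entropy in nats, so that $\mathsf H(\nu)=\ell(\beta)+\nu\beta$ and $\mathsf H'(\nu)=\beta$. Training minimizes
$$\mathcal R(\Lambda)=\frac{J(\Lambda)-\mathsf H(\nu)}{\nu\beta}.$$

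Call $q\in[0,1]^S$ a *certificate* if $|\langle qy\phi(u)\rangle_S|\le\nu$ for all unit $u$. Since $\ell(t)\ge\mathsf H(q_i)-q_it$, every certificate gives
$$J\ge\langle\mathsf H(q)\rangle_S.\tag{1}$$

### Signal and noise

Let $y_i^s$ be the membership of node $i$ at time $T-s$. Define its *staleness* by
$$\zeta_i^k=\sum_sw_s(\Lambda_{y_ik})1\{y_i^s\ne y_i\},\qquad \zeta=\zeta^++\zeta^-\in[0,2]^n.$$
Write $M=P+N$, where $nP_{ij}=1+\theta\sum_sw_s(\Lambda_{y_iy_j})y_i^sy_j^s\in[0,2]$. Given the membership paths, the entries of $N$ above the diagonal are independent and centered. The diagonal entries are $O(1/n)$. With $p^k=1+k\theta y(1-2\zeta^k)$, expanding the product gives
$$nP_{ij}=p_j^{y_i}-2\theta y_iy_j(\zeta_i^{y_j}-2\chi_{ij}),\qquad0\le\chi_{ij}\le\min(\zeta_i,\zeta_j).\tag{2}$$
Here $\chi_{ij}$ is the total weight of the ages at which both nodes differ from their present memberships.

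**Lemma 1.** With probability $1-o(1)$, the following hold uniformly in $\Lambda$.

(a) $\|N\|_{\rm op}\le C\sqrt x$ and $\|N1\|_\infty+\|Ny\|_\infty\le C\sqrt{x\log n}$. In particular, $M$ and $N$ have bounded absolute row sums.

(b) The numbers $\langle y\rangle$, $\langle y\rangle_S$ and $\langle a,Nb\rangle$, for $a,b\in\{1,y,\rho\}$, are $O(\iota)$.

(c) For each fixed Lipschitz $\Psi$ with $\Psi(0,0)=0$, and each $U\in\{[n],S,S^c\}$,
$$\langle1_{V_k}\Psi(\zeta^k,\zeta^{-k})\rangle_U=\frac{\varepsilon_{-k}}2\sum_{s\ge1}\Psi\big((1-\Lambda_{kk})^s,(1-\Lambda_{+-})^s\big)+o(\eta)+O\Big(\frac{\log^2n}n\Big).$$

(d) The empirical law of $Nu_{-k}$ on $V_k$ is within $o(\sqrt x)$ of $\mathcal N(0,\varsigma_k^2)$ in Wasserstein-1 distance, where
$$\varsigma_k^2=\frac\kappa{2d}\Big[\frac{(1-\theta)\Lambda_{kk}}{2-\Lambda_{kk}}+\frac{(1+\theta)\Lambda_{+-}}{2-\Lambda_{+-}}\Big].$$

*Proof.* All quantities are $n^{O(1)}$-Lipschitz in $\Lambda$. By a union bound over a grid, it suffices to treat one $\Lambda$ with failure probability $n^{-C'}$, for arbitrary $C'$.

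(a), (b). We use the following bound of Keriven and Vaiter (2020), quoted as Theorem 1 in the appendix of Yao and Joe-Wong. Take independent Bernoulli adjacency matrices with edge probabilities at most $\alpha$, and weights $0\le w_s\le\lambda$ that sum to one. If $n\alpha/\lambda\gtrsim\log n$, then $\|\sum_sw_s(A_s-\mathbb EA_s)\|_{\rm op}\le C\sqrt{n\alpha\lambda}$ with probability $1-n^{-C'}$. Apply this, given the paths, to each of the three rates, and restrict to blocks. The other bounds follow from Bernstein's inequality.

(c). Look back $s_0=\lceil\eta^{-1/4}/\min\Lambda_{kl}\rceil=o(1/\varepsilon)$ steps. Older ages have total weight at most $e^{-\eta^{-1/4}}=o(\eta)$. Two moves in this window have probability $O(\eta^{3/2})$. A single move into $k$, with $s$ the most recent age spent outside $k$, has probability $(1+o(1))\varepsilon_{-k}/2$. It gives staleness $(1-\lambda)^s+o(\eta)$ at rate $\lambda$. This identifies the mean. Nodes are independent, so Bernstein's inequality bounds the deviation by $O(\sqrt{\eta\log n/n}+\log n/n)$.

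(d). Condition on the paths. Up to a negligible diagonal term, $(Nu_{-k})_i/\sqrt x$ is a sum of independent centered terms of size $O(\sqrt x)$. Since $\sum_sw_s(\lambda)^2\sim\lambda/(2-\lambda)$, its variance for $i\in V_k$ is $\varsigma_k^2/x+O(\zeta_i+\langle\zeta\rangle)+o(1)$. By (c) and the central limit theorem, the averaged law is within $o(1)$ of the corresponding Gaussian in Lévy distance.

Each edge variable affects only two coordinates. For $m$ indicators with this property, the average deviates from its mean by $t$ with probability at most $2e^{-t^2m}$ (Gavinsky et al. 2015). So the empirical law is also close to the Gaussian. Its second moment is bounded by (a), which gives the Wasserstein bound. ∎

We work on this event from now on. By (c), $\langle\zeta\rangle=O(r)$, and so $\|\zeta\|=O(\sqrt r)$. Also $\langle\min(\zeta,t)\rangle\le C\eta t\log(e/t)+o(r)$ for each fixed $t\in(0,1)$. Hence
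$$\langle\min(\zeta,o(1))\rangle=o(r).\tag{3}$$
The vector of row averages of $\chi$ is at most $\min(\zeta,\langle\zeta\rangle)$, so it is both $O_\infty(r)$ and $o_1(r)$.

Let $t_k(u)=\langle p^k,u\rangle$, and let $\mathbf t(u)$ be the vector equal to $t_k(u)$ on $V_k$. From (2),
$$|Pu-\mathbf t(u)|\le C\zeta\|u\|\quad\text{entrywise},\tag{4}$$
$$(Pa)_i=\theta y_i\big(1-\zeta_i-2\langle\zeta^{y_i}\rangle\big)+e_i\quad\text{for }a\in\{y,\rho\},\tag{5}$$
where $e$ is both $O_\infty(r)$ and $o_1(r)$. For every vector $a$,
$$\|Ma\|\le2\|a\|_1+C\sqrt x\,\|a\|.\tag{6}$$

Call $u$ *$k$-regular* if $|u-u_k|\le C(\zeta+r)$ entrywise. Then $\mathbf t(u)=F(1+ky)+O_\infty(r)$. So $\sigma(Mu)-F(1+ky)$ is both $O_1(r)$ and $O_2(\sqrt r)$. By (4)–(6),
$$\phi(u)=\frac{M(1+ky)}\theta+O_2(r),\qquad My=\theta y(1-\zeta)+O_2(r),\qquad M1=1+o_2(1).\tag{7}$$

## B. The Best Single Neuron

**Lemma 2.** There are $k$-regular unit vectors $\hat u_k,u_k^\circ$ and numbers $\Delta_k=O(r)$ such that, for all unit $u$,
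$$k\langle y\phi(u)\rangle_S\le1-\Delta_k-c\|u-\hat u_k\|^2+o(r),\qquad k\langle y\phi(u_k^\circ)\rangle_S=1-\Delta_k+o(r).$$
The average of $\Delta_+$ and $\Delta_-$ is
$$\Delta=\frac{c_\kappa(\varsigma_++\varsigma_-)}{4F}+\frac1n\sum_i\big[3\zeta_i-\zeta_i^2+Q(\zeta_i^{y_i},\zeta_i^{-y_i})\big].$$

*Proof.* By symmetry, take $k=+$. Put
$$\omega=\zeta^++\kappa\zeta^-,\qquad g=\tfrac12(p^+-\kappa p^-)=Fu_+-\theta y\omega,\qquad \hat u_+=g/\|g\|.$$
Write $\delta=\|u-\hat u_+\|$ and $h=\sigma(Mu)$. Then
$$\tfrac12(t_+-\kappa t_-)=\langle g,u\rangle=\|g\|(1-\delta^2/2),\qquad \frac{\|g\|}F=1-\Big\langle(1+\theta y)\omega-\frac{\omega^2}{1+\kappa}\Big\rangle+o(r).\tag{8}$$

*Neurons far from $\hat u_+$.* The vectors $M\rho-\theta y$ and $h-\sigma(\mathbf t)$ are each $O_1(r)$ and $O_2(\sqrt r)$. Hence
$$F\langle y\phi(u)\rangle_S=\langle M\rho,h\rangle/\theta=\tfrac12(\sigma(t_+)-\sigma(t_-))+O(r).$$
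Since $\sigma(t)\ge\kappa t$, the main term is at most $\max(0,\langle g,u\rangle)\le\|g\|(1-\delta^2/4)$. This proves the inequality when $\delta>r^{1/4}$.

*Neurons near $\hat u_+$.* Suppose $\delta\le r^{1/4}$. Put
$$\xi=Nu_+,\qquad m=F\big((1+\theta)\zeta^++(1-\theta)\zeta^-\big)\in[0,2F]^n.$$
As $\|u-u_+\|=o(1)$, equation (2) gives $Mu=\mathbf t+\xi-ym+o_1(r)$. The vector $b=\mathbf t+\xi-F(1+y)$ satisfies $|b|\le|\xi|+o(1)$. Entrywise,
$$|\sigma(\mathbf t+\xi-ym)-\sigma(\mathbf t+\xi)+ym|\le2\min(m,|b|),$$
because the left side is 2-Lipschitz in each of $m$ and $b$ and vanishes when either does. Only a fraction $O(x^{3/4})$ of the nodes have $|\xi_i|>x^{1/8}$. By (3), therefore,
$$h=\sigma(\mathbf t+\xi)-ym+o_1(r).$$

Let $\psi(t)=\sigma(t)-\kappa t$. On $V_+$ we have $\sigma(t_++\xi)=t_++\xi+O(\xi^2)$, since $t_+\to2F$. Also $\langle\xi\rangle_{V_\pm}=O(\iota)$. So
$$\langle y,h\rangle=\langle g,u\rangle-\tfrac12\langle\psi(t_-+\xi)\rangle_{V_-}-\langle m\rangle+o(r).$$

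It remains to pair $h$ with $M\rho-\theta y$, which has three parts.

- The noise gives $\langle N\rho,h\rangle=\langle N\rho,\sigma(\mathbf t)\rangle+O(\sqrt{xr})=o(r)$.
- The error $e$ in (5) gives $o(r)$, since $h$ is a bounded vector plus $O_2(\sqrt x)$.
- In the staleness terms of (5), we may replace $h$ by $F(1+y)-ym$. The cost is at most $C\langle\zeta+r,|b|\rangle+o(r)=o(r)$.

Altogether,
$$F\langle y\phi(u)\rangle_S=\langle g,u\rangle-\tfrac12\langle\psi(t_-+\xi)\rangle_{V_-}-\big\langle(1-\zeta)m+F(1+y)\zeta+2F\zeta^+\big\rangle+o(r).$$
By Lemma 1(d), the average of $\psi$ equals $\mathbb E\psi(t_-+\varsigma_-Z)+o(r)$, with $Z$ standard normal. This expectation has minimum $c_\kappa\varsigma_-$, attained at $t_-=\varsigma_-\Phi^{-1}(\kappa)$. With (8), the inequality follows for
$$\Delta_+=\frac{c_\kappa\varsigma_-}{2F}+\Big\langle(1+\theta y)\omega-\frac{\omega^2}{1+\kappa}+\frac{(1-\zeta)m}F+(1+y)\zeta+2\zeta^+\Big\rangle.$$

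For equality, note that $t_-(\hat u_+)=O(r)$ and $t_-(1)=1+O(r)$. Add a constant of size $O(r)$ to $\hat u_+$ and renormalize. This gives $u_+^\circ$ with $\delta=O(r)$ and $t_-=\varsigma_-\Phi^{-1}(\kappa)+O(r^2)$. Averaging $\Delta_+$ with its mirror image gives $\Delta$. ∎

Since $\|\hat u_k-u_k\|^2=O(r)$, every unit $u$ satisfies
$$k\langle y\phi(u)\rangle_S\le1+Cr-c\|u-u_k\|^2.\tag{9}$$

**Lemma 3.** Let $|z^0|\le C\zeta$ entrywise. There are numbers $s'=O(r)$ and $s=\Delta-\langle z^0(1-\zeta)\rangle_S+o(r)$ such that $q=\nu(1+z^0+s+s'y)$ satisfies
$$k\langle qy\phi(u)\rangle_S\le\nu\big(1-c\|u-\hat u_k\|^2\big)$$
for both $k$ and all unit $u$.

*Proof.* Let $z=z^0+s+s'y$ with $s,s'=O(r)$. By (6), $\|M(z\rho)\|=O(r)$, so $u\mapsto\langle zy\phi(u)\rangle_S$ is $O(r)$-Lipschitz. We may evaluate it at $\hat u_k$ at the cost of $O(r^2)$ and half of the quadratic term in Lemma 2. By (7),
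$$k\langle(1+z)y\phi(u)\rangle_S\le1-\Delta_k+\frac k\theta\big(\langle z^0\rho,M1\rangle+s'\big)+\langle z^0(1-\zeta)\rangle_S+s-c\|u-\hat u_k\|^2+o(r).$$
Choose $s'=\theta(\Delta_+-\Delta_-)/2-\langle z^0\rho,M1\rangle=O(r)$. The second and third terms then sum to $-\Delta$ for both $k$. Choose $s$ to cancel the remaining terms other than $1-c\|u-\hat u_k\|^2$. ∎

## C. Proof of Proposition 1

Here $\Lambda$ is scalar, so $\eta=1/(Dx)$.

### Lower bound

We show that, for all admissible $\lambda$,
$$\mathcal R\ge c\Big(\sqrt x+\min\Big\{1,\frac{\eta}{\nu+x^2}\Big\}\Big).\tag{10}$$

We have $Q(a,a)=(1+\kappa)(a-a^2)\ge0$, $\langle\zeta\rangle=2\eta+o(r)$ and $\varsigma_k\asymp\sqrt x$. Hence $\Delta\ge cr$. Use Lemma 3 with $z^0=0$ in (1), and expand $\mathsf H$ at $\nu$. This gives
$$\mathcal R\ge\Delta-o(r)\ge cr.\tag{11}$$
If $x>D^{-1/4}$, then $\eta/x^2\le x$, and (10) follows. For smaller $x$ we need to limit how much a neuron can memorize.

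**Lemma 4.** Suppose $x\le D^{-1/4}$. For unit $u$ and $\delta=\|u-u_k\|$,
$$\phi(u)=\theta^{-1}+ky(1-\zeta)+O_\infty(\delta)+o_\infty(1)+O_2(x\delta)+o_2(\sqrt\eta).$$

*Proof.* Now $\eta\ge D^{-3/4}$, so the error in Lemma 1(c) is $o(\eta)$ and $\|\zeta\|=O(\sqrt\eta)$.

Let $h=\sigma(Mu)$. Then $\|h-F(1+ky)\|\le C\delta+o(1)$. For a scalar rate, (2) gives $P1=1+O_\infty(r)$. With (5), this shows that $Ph/(\theta F)$ accounts for the first four terms.

Next, (4) gives $h=\sigma(\mathbf t+Nu_k)+O_2(\sqrt\eta+\sqrt x\delta)$. The first summand is a bounded combination of $1$ and $y$, plus $O_\infty(\sqrt{x\log n})$. By Lemma 1(a), $Nh=o_\infty(1)+O_2(\sqrt{x\eta}+x\delta)$. ∎

We now put extra dual weight on recent movers. Let $z_i=(\varepsilon_{y_i}/\varepsilon)\,\sigma(\zeta_i-3/2)\in[0,1]$. Lemma 1(c) gives $\langle z\rangle_S\asymp\eta$ and $\langle zy\rangle_S=o(\eta)$. By Lemma 4,
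$$k\langle zy\phi(u)\rangle_S\le-c_1\eta+C(\eta+x\sqrt\eta)\delta$$
for some $c_1>0$. Let $B=c_0\min\{1/\eta,1/(\nu+x^2)\}$. Add $B$ times this inequality to (9), and maximize over $\delta$:
$$k\langle(1+Bz)y\phi(u)\rangle_S\le1+Cr-c_1B\eta+CB\eta(B\eta+Bx^2).$$
For small $c_0$, the right side is at most $1-s$, where $s=c_1B\eta/2-Cr\le1$.

If $s>0$, then $q=\nu(1+s)(1+Bz)$ is a certificate with $\nu(1+s)\le q\le1/2$. Since $\mathsf H'(2\nu)\ge\beta/2$, inequality (1) gives $\mathcal R\ge s/2$. Together with (11), this proves (10).

### Upper bound

Fix $x=x^*=\min\{(D\nu)^{-2/3},D^{-2/7}\}$. At this value, $r\asymp\sqrt x\asymp\eta/(\nu+x^2)$.

Let $f^0=\frac12(\phi(u_+)-\phi(u_-))$. Then
$$yf^0=1-\zeta+e,\qquad\|e\|=O(\sqrt x),\qquad\|e\|_\infty=O(\sqrt{x\log n}).\tag{12}$$
The first bound is (7). For the second, Lemma 1(a) lets us replace $\sigma(Mu_k)$ by $\sigma(Pu_k)$. Bernstein's inequality, given the paths, bounds $N\sigma(Pu_k)$. Finally, $P\sigma(Pu_k)=FP(1+ky)+O_\infty(r)$, and (5) applies.

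If $\nu\ge\exp(-D^{1/8})$, then $\beta\|e\|_\infty\to0$. We have $|\ell'|\le1$ everywhere and $|\ell'|\le3\nu$ on $[\beta-1,\infty)$. So $\beta f^0$ has loss at most $\ell(\beta)+C\nu\beta\sqrt x+C\beta\eta$, and penalty $\nu\beta(1+O(\iota))$. This gives $\mathcal R\le C\sqrt x$ when $\nu\ge D^{-4/7}$. For smaller $\nu$ we memorize the movers.

**Lemma 5.** Let $x=D^{-2/7}$, so that $\eta=x^{5/2}$. With probability $1-o(1)$ there are vectors $v_\pm$ such that $\|u_k+v_k\|\le1+C\sqrt x$ and, at every node of $S$,
$$ky\big(\phi(u_k+v_k)-\phi(u_k)\big)\ge2\zeta1_{V_k}-o(\sqrt x).$$

*Proof.* Take $k=+$ and condition on the paths. Let $\tilde O$ hide powers of $\log n$. Suppose a vector $a$ is supported on a fixed set and is independent of the entries of row $i$ in that set. Bernstein's inequality gives, with probability $1-n^{-C'}$,
$$|(Na)_i|=\tilde O(\sqrt x\|a\|+x\|a\|_\infty).\tag{13}$$
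Off the diagonal, $\mathbb EN_{ij}^2\asymp x/n$, and with high probability all entries are $\tilde O(x)$. Truncation and Chernoff's bound then show that, for a fixed set $U$ of size $\asymp n$ and all $i$,
$$\sum_{j\in U}N_{ij}^2\asymp\sum_{j\in U}M_{ij}^2\asymp x.\tag{14}$$

We store the correction on unlabeled nodes. Using only the paths, choose disjoint sets $U,U'\subset S^c$ of size $\asymp n$, with $U\subset V_+\cap\{\zeta\le1/2\}$. On $U$ we have $Mu_+=F(2-\zeta)+o(1)\ge F$. For a large constant $L$, set
$$b=\zeta1_{S\cap V_+},\qquad b'=1_U\,Nb,\qquad v=Lx^{-2}\,1_{U'}\,Nb'.$$
Lemma 1(a) and (13) give
$$\|b\|=O(x^{5/4}),\quad\|b'\|=O(x^{7/4}),\quad\|v\|=O(x^{1/4}),\quad\|b'\|_\infty=\tilde O(x),\quad\|v\|_\infty=\tilde O(1).$$
Given $b'$, Bernstein's inequality over the edges between $U$ and $U'$ gives $\|Pv\|_\infty+|\langle u_+,v\rangle|=O(\iota)$. This proves the norm bound.

We next compute $Nv$. For $j\notin U$, the vector $v$ is independent of $(N_{jl})_{l\in U'}$, so $(Nv)_j=\tilde O(x^{3/4})$. For $j\in U$, remove the contribution of $b'_j$ from $v$. The remainder is independent of $(N_{jl})_{l\in U'}$ and obeys the same bounds as $v$. Hence
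$$(Nv)_j=Lx^{-2}b'_j\sum_{l\in U'}N_{jl}^2+\tilde O(x^{3/4}).$$
Use (14) and $b'_j=(Mb)_j+O(\eta)$. We obtain $Mv=a+o_\infty(\sqrt x)$, where $a\asymp Lx^{-1}1_UMb\ge0$ entrywise. The neuron is active on $U$, so
$$\theta F\big(\phi(u_++v)-\phi(u_+)\big)=Ma+o_\infty(\sqrt x).$$

For $i\in S\cap V_+$, nonnegativity and (14) give $(Ma)_i\ge cLx^{-1}\zeta_i\sum_{j\in U}M_{ij}^2\ge cL\zeta_i$. For $i\in S\cap V_-$, the vector $1_UMb$ is independent of row $i$. Then (13) gives $0\le(Ma)_i\le x^{-1}\tilde O(\eta+x^{9/4}+x^2)=o(\sqrt x)$. Take $L$ large. ∎

The network $f=\frac\beta2\sum_kk\,\phi(u_k+v_k)$ has penalty at most $\nu\beta(1+C\sqrt x)$. By (12), $yf\ge\beta(1+e-o(\sqrt x))$ on $S$. So in both ranges,
$$\mathcal R\le C\sqrt{x^*}\quad\text{at }x=x^*,\qquad\text{provided }\nu\ge\exp(-D^{1/8}).\tag{15}$$
For smaller $\nu$, multiply $f$ by $1+C\sqrt{x\log n}$. Then $yf\ge\beta$ on $S$, and $\mathcal R\le C\sqrt{x^*\log n}$.

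### Locating the minimizer

Compare (10) with (15). The first term of (10) forces $\hat\lambda/d\le Cx^*$. For $x<x^*$ we have $\eta/(\nu+x^2)\ge c(x^*/x)\sqrt{x^*}$, so the second term forces $\hat\lambda/d\ge cx^*$. For smaller $\nu$, the same comparison loses at most a factor $\log n$. ∎

## D. Proof of Proposition 2

Let $f=\sum_jc_j\phi(u^{(j)})$ be trained, so that $x\asymp x^*$. Put
$$R=\sum_j|c_j|,\qquad\bar\delta^2=\frac1R\sum_j|c_j|\,\|u^{(j)}-u_{\operatorname{sgn}c_j}\|^2,\qquad\mu_k=\langle yf\rangle_{S\cap V_k},\qquad\mu=\langle yf\rangle_S.$$
The convex function $\ell_\nu(t)=\ell(t)+\nu t-\mathsf H(\nu)$ has minimum $0$ at $\beta$. Its second derivative is at least $c\nu$ on $[\beta-1,\beta+1]$. Jensen's inequality, (15) and (9) give
$$C\nu\beta\sqrt x\ge\tfrac13\sum_k\ell_\nu(\mu_k)+\nu(R-\mu),\qquad R-\mu\ge R(c\bar\delta^2-C\sqrt x).$$
Also $R\le J/\nu\le C\beta$. It follows that $\mu_\pm\sim\beta$, $R\sim\beta$ and $\bar\delta^2=O(\sqrt x)$.

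Sum Lemma 4 over the neurons. The constant term of $f/R$ is $o(1)$, because $\mu_+\sim R$. Thus
$$yf/R=1-\zeta+o_\infty(1)+e,\qquad\|e\|^2=O(x^{5/2})+o(\eta).$$
A misclassified node has $\zeta_i\ge1/2$ or $|e_i|\ge1/3$. Since $\eta\asymp(\nu+x^2)\sqrt x$, such nodes form a fraction $O(\eta)$. Moreover, $\eta\asymp1/(Dx^*)$ is the claimed rate.

If $\nu D^{4/7}\to\infty$, then $\|e\|^2=o(\eta)$. By Lemma 1(c), a fraction at least $c\eta$ of $S^c$ has $\zeta_i\ge3/2$. All but $o(\eta n)$ of these nodes are misclassified. ∎

## E. Proof of Proposition 3

### Expansion of the objective

Let $\bar q=1/(1+e^{\beta(1-\zeta)})$, and apply Lemma 3 with $z^0=\bar q/\nu-1$. The resulting $q$ stays in a compact subset of $(0,1)$. We have $\mathsf H(\bar q)=\ell(\beta(1-\zeta))+\bar q\beta(1-\zeta)$ and $\mathsf H'(\bar q)=\beta(1-\zeta)$. Expanding (1) at $\bar q$ gives
$$J\ge\langle\ell(\beta(1-\zeta))\rangle_S+\nu\beta\big(1-\langle\zeta\rangle+\Delta\big)+o(r).\tag{16}$$

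Conversely, take $f=\frac\beta2(\phi(u_+^\circ)-\phi(u_-^\circ))$, whose penalty is $\nu\beta$. By (7), $yf=\beta(1-\zeta)+e$ with $\|e\|=O(r)$. By Lemma 2, $\langle e\rangle_S=\beta(\langle\zeta\rangle-\Delta)+o(r)$. Since $\|\bar q-\nu\|=O(\sqrt r)$, the loss is $\langle\ell(\beta(1-\zeta))\rangle_S-\nu\langle e\rangle_S+o(r)$. So (16) is an equality. By Lemma 1(c), uniformly in $\Lambda$,
$$\mathcal R=\sum_k\Big[\frac{c_\kappa\varsigma_k}{4F}+\frac{\varepsilon_{-k}}2\sum_{s\ge1}\Gamma\big((1-\Lambda_{kk})^s,(1-\Lambda_{+-})^s\big)\Big]+o(r).\tag{17}$$

### An imperfect gate

Suppose the gate is wrong on a fraction $\pi=o(D^{-1/3})=o(r)$ of the nodes. Then $M$ becomes $M'=M+\Xi$, where $\Xi$ is supported on the rows and columns of those nodes.

The signal part of $\Xi$ has entries $O(1/n)$. Its noise part is a signed sum of boundedly many submatrices of the three scalar-rate noise matrices. That part has norm $O(\sqrt x)$, however the gate depends on the data. Hence $\|\Xi\|_{\rm op}=o(\sqrt r)$, and $\|\Xi a\|_1=O(\pi+\sqrt{x\pi})=o(r)$ for bounded $a$.

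Write the new neuron as $\phi'$. Then
$$\theta F(\phi'(u)-\phi(u))=M'\big(\sigma(M'u)-\sigma(Mu)\big)+\Xi\sigma(Mu).$$
The matrix $M'$ has bounded column sums, as it is entrywise at most the sum of the three scalar-rate matrices. The vector $\hat u_k$ is bounded, and $\sigma(Mu)$ is a bounded vector plus $O_2(\sqrt x)$. Therefore
$$\|\phi'(u)-\phi(u)\|_1\le o(r)+o(\sqrt r)\|u-\hat u_k\|\le o(r)+o(1)\|u-\hat u_k\|^2.$$
The quadratic term in Lemma 3 absorbs the last summand, so $(1-o(r))q$ is a certificate for the new problem. The loss of the two-neuron network above changes by $o(r)$. Thus (17) still holds.

### The minimizers

Both partial derivatives of $Q$ exceed $-(a+b)$ on $[0,1]^2$. With $z=a+b$, both partial derivatives of $\Gamma$ therefore exceed
$$\frac1{\nu(1+e^{\beta(1-z)})}+2-3z.$$
The fraction is at least $1$ for $z\le1$, and at least $1/(2\nu)\ge5$ for $z\in[1,2]$. So both derivatives are strictly positive, and $\Gamma\asymp a+b$.

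By (17), $\mathcal R\asymp r$. Setting all rates equal to $dD^{-2/3}=d^{1/3}\varepsilon^{2/3}$ gives $r=2D^{-1/3}$. So every minimizer has $r=O(D^{-1/3})$, which forces all its rates to be of order $dD^{-2/3}$. On this scale, the sums in (17) are Riemann sums, and $D^{1/3}\mathcal R\to\mathcal E$ locally uniformly. This proves (ii).

For a scalar rate, the limit is $\mathcal E(l,l,l)=2\sqrt2c_\theta\sqrt l+G/l$. Its unique minimizer is $l=(G/(\sqrt2c_\theta))^{2/3}$, which proves (i).

For (iii), take a minimizer of $\mathcal E$ and let $I(l)=\int_0^\infty\Gamma(e^{-ls},e^{-l_0s})\,ds$. Then $I'<0$. Exchanging $l_+$ and $l_-$ cannot lower $\mathcal E$, so
$$(\varepsilon_--\varepsilon_+)\big(I(l_+)-I(l_-)\big)\le0.$$
Hence $l_+\ge l_-$. If they were equal, subtracting the two stationarity conditions would give $(\varepsilon_--\varepsilon_+)I'(l_+)=0$, which is impossible. Finally, $\mathcal E\asymp\sqrt{\max l}+1/\min l$, so its minimizers form a compact set. On that set $l_+/l_-$ is bounded away from $1$, and (iii) follows from (ii). ∎
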